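# A Few Metrics Single Out the Modal Ranking Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study voting rules that recover a true ranking from many noisy votes. Caragiannis, Procaccia, and Shah proved that, among generalized scoring rules with "no holes", only the modal ranking rule is robust to the noise induced by *every* distance metric. We extend their theorem beyond generalized scoring rules, and show that for $m\ge3$ alternatives it needs exactly $\lfloor(e-1)(m!-1)!\rfloor$ metrics, which cannot all be invariant under renaming the alternatives. We then show that for *separable* rules, which include the positional scoring rules, the Kemeny rule, STV, and maximum likelihood estimators, with arbitrary tie-breaking, the number drops to exactly *two*, for every such $m$. If the metrics must be invariant under renaming, three suffice, and exactly two are needed under the classical consistency and continuity axioms.

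## 1. Introduction

When a crowd is asked to order items by quality, it is natural to treat each answer as a corrupted copy of one correct ranking. The designer rarely knows how the answers are corrupted, and would therefore like a voting rule that converges to the correct ranking under many kinds of noise. Caragiannis, Procaccia, and Shah (2013) formalized this wish. A rule is *monotone-robust* with respect to a metric $d$ on rankings if it converges to the truth whenever the probability of a vote decreases with its $d$-distance from the truth.

The *modal ranking* rule, which returns a most frequent vote, is monotone-robust with respect to every metric. Caragiannis, Procaccia, and Shah (2014) proved a converse: a generalized scoring rule (GSR) that has "no holes" and is monotone-robust with respect to every metric must return the most frequent vote whenever that vote is unique.

The hypothesis of this theorem is very demanding. Its proof builds a new metric for each profile, and these metrics depend on the names of the alternatives. A designer who only fears a few kinds of noise, or only noise that is blind to names, might hope to have many other rules to choose from. This leads us to ask:

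> *How much robustness does it take to leave modal ranking as the only option?*

### 1.1 Overview of Results

Say that a set of metrics *singles out* modal ranking within a family of rules if no other rule in the family is monotone-robust with respect to all of them. A metric is *neutral* if renaming the alternatives preserves distances. Table 1 summarizes our answers.

| Family of rules | Arbitrary metrics | Neutral metrics |
|---|---|---|
| Rules with no holes (GSRs or not) | exactly $\lfloor(e-1)(m!-1)!\rfloor$ | impossible |
| Separable rules | exactly 2 | 2 or 3 |
| Continuously consistent rules | exactly 2 | exactly 2 |

*Table 1: The number of metrics needed to single out modal ranking, for any $m\ge3$.*

Theorem 1 in Section 3 contains the theorem of Caragiannis et al. (2014) as a special case. It removes the GSR assumption, and replaces "every metric" with a necessary and sufficient condition on the set of metrics. Even without the no holes assumption, it shows that a robust rule returns the most frequent vote on almost all large profiles.

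Our main results show that a simple geometric property reduces the number of metrics to an absolute constant. A rule is *separable* if the profiles on which it may return one ranking and those on which it may return another lie on opposite sides of a hyperplane. Such a rule need not be a GSR, need not be neutral, and may have holes. Theorem 2 in Section 4 gives two explicit metrics that single out modal ranking among separable rules, and shows that one metric never does. Theorem 3 in Section 5 achieves the same with three neutral metrics. Theorem 4 lowers this to two for a subfamily that contains the Kemeny rule and maximum likelihood estimators. In these three theorems the conclusion also covers tied profiles: *every* output, on *every* profile, is a most frequent vote.

### 1.2 Related Work

The closest work is the paper of Caragiannis et al. (2014) described above. Xia (2014, 2015) characterized the rules, in an extension of the GSR family, that converge to the truth under a given statistical model. The statement about GSRs in Theorem 1(iii) is close to his characterization and to the argument of Caragiannis et al., and we include it for completeness.

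Caragiannis, Kaklamanis, Karanikolas, and Krimpas (2020) proved a uniqueness theorem for a class of approval-based committee rules. They also quantify over all metrics, and remark that their metrics must depend on the identities of the alternatives. Section 5 shows that separable ranking rules behave differently. We know of no earlier result in which a bounded number of metrics, or neutral metrics alone, single out modal ranking.

Several of our tools are borrowed. Separating the regions of a consistent rule by hyperplanes goes back to Young (1975); see also Myerson (1995). Our linear tournaments are a real-valued version of the *balance rules* of Pivato (2013). Testing a rule on distributions that are nearly uniform on a ball is a device of Caragiannis et al. (2013, 2020). Representing a uniformly random profile as a mixture of i.i.d. profiles is classical; see, e.g., Berg (1985).

## 2. Preliminaries

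There are $m\ge3$ alternatives, $\mathcal L$ is the set of their rankings, and $N=m!$. A *profile* is a nonzero vector $\pi\in\mathbb Z_{\ge0}^{\mathcal L}$ that counts the votes for each ranking, and $x^\pi$ is $\pi$ divided by the number of votes. A *mode* of a vector is a ranking with a largest coordinate. A *rule* $r$ maps each profile to a random ranking, and $\sigma$ is a *possible output* on $\pi$ if $\Pr[r(\pi)=\sigma]>0$. We call $r$ *modal* if it returns the mode with probability 1 on each profile whose mode is unique.

We write $\mathbf 1_B$ for the indicator vector of $B\subseteq\mathcal L$, and $\mathbf 1_\sigma$ for $\mathbf 1_{\{\sigma\}}$. For a vector $w$, let $w(B)=w\cdot\mathbf 1_B$. For nonempty $T\subseteq\mathcal L$, let $\Delta_T$ be the simplex of real probability vectors that vanish outside $T$. The *face* of $\pi$ is $\Delta_T$, where $T$ is the support of $\pi$.

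**Robustness.** Given a metric $d$ on $\mathcal L$, a distribution $p$ is *$d$-monotone around* $\sigma$ if
$$p(u)\ge p(v)\iff d(\sigma,u)\le d(\sigma,v)\qquad\text{for all }u,v\in\mathcal L.$$
A rule is *$d$-robust* if, for all such $\sigma$ and $p$, its output on $n$ independent samples from $p$ equals $\sigma$ with probability tending to 1. This is monotone-robustness with respect to $d$, because any such $p$ extends to a $d$-monotone noise model: for each other ground truth $\tau$, use probabilities proportional to $\exp(-d(\tau,\cdot))$.

A rule is *$\mathcal D$-robust* if it is $d$-robust for all $d\in\mathcal D$. Since $\sigma$ is the unique mode of $p$, the law of large numbers shows that modal rules are $\mathcal D$-robust for every $\mathcal D$. We say that $\mathcal D$ *singles out modal ranking* within a family if all $\mathcal D$-robust rules in the family are modal.

**Neutral metrics.** Identify $\mathcal L$ with the symmetric group $S_m$, where $\sigma(i)$ is the alternative in position $i$. Multiplication on the left renames alternatives, and multiplication on the right permutes positions. A metric is *neutral* if $d(g\sigma,g\tau)=d(\sigma,\tau)$ for all $g,\sigma,\tau$.

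Any symmetric function with zero diagonal and all other values in $[1,2]$ is a metric. Hence an ordered partition $(C_1,\dots,C_k)$ of $S_m\setminus\{\mathrm{id}\}$ into sets closed under inversion *induces* a neutral metric, given by $d(\sigma,\tau)=1+i/k$ when $\sigma^{-1}\tau\in C_i$. Its balls around $\sigma$ are the sets $\sigma(\{\mathrm{id}\}\cup C_1\cup\dots\cup C_i)$, for $0\le i\le k$.

**Generalized scoring rules.** We use the following description of the GSRs of Xia and Conitzer (2008). It is due to Mossel, Procaccia, and Rácz (2013), and is stated for randomized rules by Caragiannis et al. (2014). A rule $r$ is a GSR if and only if there are finitely many vectors $h_1,\dots,h_l\in\mathbb R^{\mathcal L}$ such that the distribution of $r(\pi)$ depends only on the signs (positive, zero, or negative) of the numbers $h_i\cdot\pi$.

## 3. Modal Ranking is Unique Beyond GSRs

The no holes property was originally phrased in terms of the hyperplanes of a GSR. The following version makes sense for every rule.

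**Definition 1 (No Holes).** A rule $r$ has *no holes* if, whenever $\Pr[r(\pi)=\sigma]<1$, every neighborhood of $x^\pi$ contains a nonempty relatively open subset $U$ of the face of $\pi$ such that
$$\sup\{\Pr[r(\pi')=\sigma]: x^{\pi'}\in U\}<1.$$

For GSRs this is the original property. Indeed, the hyperplanes that do not contain the face of $\pi$ cut it into finitely many open regions, on each of which $r$ is constant. (As in the proof of Caragiannis et al., hyperplanes containing the whole face are discarded.) Definition 1 then says that if $\sigma$ is not certain at $\pi$, it is not certain in some region whose closure contains $x^\pi$.

To deal with rules that do have holes, we call $r$ *almost modal* if the following holds for every nonempty $T\subseteq\mathcal L$. When $\pi$ is uniform among the $n$-vote profiles with $x^\pi\in\Delta_T$, the probability that $r(\pi)$ is the unique mode of $\pi$ tends to 1 as $n\to\infty$.

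**Definition 2 (Complete Sets of Metrics).** A *pattern* is a sequence $(v_1,\dots,v_k)$ of distinct rankings, with $1\le k\le N-1$. A metric $d$ *realizes* it if all rankings outside the sequence have the same distance $c$ from $v_1$, and
$$d(v_1,v_1)<d(v_1,v_2)<\dots<d(v_1,v_k)<c.$$
A set of metrics is *complete* if each pattern is realized by one of its members.

**Theorem 1.**

*(i) A set of metrics singles out modal ranking among all rules with no holes if and only if it is complete. The same is true among GSRs with no holes.*

*(ii) The smallest complete set has exactly $\lfloor(e-1)(m!-1)!\rfloor$ members. No set of neutral metrics is complete.*

*(iii) If $\mathcal D$ is complete, then every $\mathcal D$-robust rule is almost modal. Conversely, an almost modal GSR is $d$-robust for every $d$.*

*Proof.* Steps 1 and 2 prove (iii) and the sufficiency in (i). Step 3 proves the necessity, and Step 4 proves (ii).

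**Step 1:** Let $\mathcal D$ be complete and let $r$ be $\mathcal D$-robust. Fix $T$, with $k=|T|$. Draw $p$ uniformly from $\Delta_T$, and then draw a profile $\pi_n$ of $n$ independent votes from $p$.

Almost surely, the coordinates of $p$ in $T$ are positive and distinct. List $T$ in order of decreasing probability, omitting the last ranking if $T=\mathcal L$. Some $d\in\mathcal D$ realizes this pattern, and $p$ is $d$-monotone around its mode. So for almost every $p$, the conditional probability that $r(\pi_n)$ is the unique mode of $\pi_n$ tends to 1. By dominated convergence, so does the unconditional probability.

By Dirichlet's integral, each $n$-vote profile $\pi$ with $x^\pi\in\Delta_T$ is drawn with probability
$$\frac{n!}{\prod_{v\in T}\pi(v)!}\cdot\frac{(k-1)!\prod_{v\in T}\pi(v)!}{(n+k-1)!},$$
which does not depend on $\pi$. Thus $r$ is almost modal.

**Step 2:** Let $r$ be any almost modal rule. Let $U$ be a nonempty relatively open subset of some $\Delta_T$, throughout which $\sigma$ is the unique mode. For large $n$, the set $U$ accounts for a fraction of the $n$-vote profiles in $\Delta_T$ that is bounded away from zero. Therefore
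$$\sup\{\Pr[r(\pi')=\sigma]:x^{\pi'}\in U\}=1.\tag{1}$$

Suppose that $r$ has no holes, and that $\pi$ has the unique mode $\sigma$. Then $\sigma$ is the unique mode throughout a neighborhood of $x^\pi$, so Definition 1 and Equation (1) give $\Pr[r(\pi)=\sigma]=1$. Hence $r$ is modal.

Suppose instead that $r$ is a GSR. Let $p$ have support $T$ and unique mode $\sigma$. Call a profile $\pi$ with $x^\pi\in\Delta_T$ *good* if its unique mode is $\sigma$, and $h_i\cdot\pi\ne0$ for each $h_i$ that is not identically zero on $T$. The rule is constant on a neighborhood in $\Delta_T$ of a good profile, so by (1) it returns $\sigma$ there with probability 1.

For a sample from $p$, each of these numbers $h_i\cdot\pi$ is a sum of i.i.d. variables that either have positive variance or equal a nonzero constant. By the central limit theorem and the law of large numbers, the sample is good with probability tending to 1. Thus $r$ is $d$-robust for every $d$.

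**Step 3:** Suppose that no member of $\mathcal D$ realizes $(v_1,\dots,v_k)$. Let $T=\{v_1,\dots,v_k\}$, and choose a closed $(k-1)$-dimensional simplex
$$Z\subseteq\{x\in\Delta_T:x(v_1)>\dots>x(v_k)>0\}.$$
Fix $\tau\ne v_1$. Let $r$ return $\tau$ when $x^\pi\in Z$, and a uniformly random mode otherwise. This rule is a GSR, and it is not modal.

If a point of $Z$ were $d$-monotone around some ranking, then $d$ would realize the pattern. So for $d\in\mathcal D$, every $d$-monotone distribution lies outside the closed set $Z$. It follows that $r$ is $\mathcal D$-robust.

Finally, we check that $r$ has no holes. Let $\Pr[r(\pi)=\sigma]<1$. If $x^\pi\in Z$, then $\sigma\ne\tau$, and we take $U$ in the relative interior of $Z$. Otherwise $\pi$ has a mode $\rho\ne\sigma$, and we take for $U$ a set of nearby points of the face, outside $Z$, whose unique mode is $\rho$.

**Step 4:** The number of patterns that start with a given ranking is
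$$M=\sum_{k=1}^{N-1}\frac{(N-1)!}{(N-k)!}=\lfloor(e-1)(N-1)!\rfloor,$$
since $0<(N-1)!\sum_{i\ge N}1/i!<1$. A metric realizes at most one of them, so a complete set has at least $M$ members.

As $N$ is even, the edges of the complete graph on $\mathcal L$ can be partitioned into $N-1$ perfect matchings. For each sequence of at most $N-2$ distinct matchings, define a metric by giving the edges of the $i$th matching length $1+i/N$, and all remaining edges length 2. There are $M$ such sequences. The pattern $(v_1,\dots,v_k)$ is realized by the sequence of matchings that contain the edges $v_1v_2,\dots,v_1v_k$.

Lastly, let $g$ be a 3-cycle. A neutral metric satisfies $d(\mathrm{id},g)=d(\mathrm{id},g^{-1})$, so it does not realize $(\mathrm{id},g)$. ■ (Proof of Theorem 1)

## 4. Two Metrics Suffice for Separable Rules

The rule in Step 3 hides its mistakes in a small island of profiles. We now turn to rules that have no such islands.

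**Definition 3 (Separable Rules).** A rule is *separable* if there are nonzero vectors $w_{\sigma\tau}=-w_{\tau\sigma}\in\mathbb R^{\mathcal L}$, for all $\sigma\ne\tau$, such that $w_{\sigma\tau}\cdot\pi\ge0$ whenever $\sigma$ is a possible output on $\pi$.

The following rules are separable however their ties are broken.

- *Positional scoring rules.* Choose alternatives $a,b$ such that $\sigma$ ranks $a$ above $b$ and $\tau$ does not. Let $w_{\sigma\tau}\cdot\pi$ be the score of $a$ minus that of $b$.
- *Single transferable vote (STV).* In the first round where the elimination orders of $\sigma$ and $\tau$ differ, suppose they eliminate $a$ and $b$, respectively. Let $w_{\sigma\tau}\cdot\pi$ be the plurality score of $b$ minus that of $a$ in this round.
- *Rules that maximize $s_\sigma\cdot\pi$*, for distinct vectors $s_\sigma$. Take $w_{\sigma\tau}=s_\sigma-s_\tau$. Examples are the Kemeny rule, and the maximum likelihood estimator of any noise model whose distributions $p_\sigma$ are distinct and have full support, for which $s_\sigma=\log p_\sigma$.

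Separability also follows from the consistency axiom of Young (1975).

**Definition 4 (Consistent Rules).** A rule is *consistent* if its possible outputs on each profile $\pi$ belong to a set $F(\pi)$ of tied rankings, where

(a) $F(\pi+\pi')=F(\pi)\cap F(\pi')$ whenever this intersection is nonempty, and

(b) for each $\sigma$ there is a profile $\pi$ with $F(\pi)=\{\sigma\}$.

It is *continuously consistent* if, in addition,

(c) for all $\pi,\pi'$ there is an integer $k\ge1$ with $F(k\pi+\pi')\subseteq F(\pi)$.

If ties are broken uniformly, condition (b) follows from robustness with respect to any one metric. The sets of maximizers of $s_\sigma\cdot\pi$ always satisfy (a) and (c). They satisfy (b) for the Kemeny rule and, by Gibbs' inequality, for the estimators above. The next lemma is Young's separation argument, which we reproduce in the appendix.

**Lemma 1.** *Every consistent rule is separable, with vectors that satisfy $w_{\sigma\tau}\cdot\pi\ge0$ for all $\sigma\in F(\pi)$.*

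We will reason about the separating vectors rather than the rule. Given a real vector $x$, say that $\sigma$ *beats* $\tau$ at $x$ if $w_{\sigma\tau}\cdot x>0$, and that $\sigma$ *wins* at $x$ if nothing beats it.

**Definition 5 (Linear Tournaments).** A *linear tournament* on a finite set $V$ is a family of nonzero vectors $w_{\sigma\tau}=-w_{\tau\sigma}\in\mathbb R^V$, for distinct $\sigma,\tau\in V$, such that $w_{\sigma\tau}(V)=0$ and every $x\in\mathbb R^V$ has a winner. A pair $\{\sigma,\tau\}$ is *modal* if $w_{\sigma\tau}$ is a positive multiple of $\mathbf 1_\sigma-\mathbf 1_\tau$.

Three observations will be used repeatedly. The vectors at which $\sigma$ wins form a closed convex cone that is invariant under adding constant vectors. If $\sigma$ and $\tau$ both win at $x$, then $w_{\sigma\tau}\cdot x=0$. Most importantly, if every element other than $\sigma$ is beaten at $x$, *no matter by whom*, then $\sigma$ wins at $x$.

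**Lemma 2.** *The vectors of a separable, $d$-robust rule form a linear tournament on $\mathcal L$. Each $\sigma$ beats all other rankings at every full-support distribution that is $d$-monotone around $\sigma$, and wins at $\mathbf 1_B$ for every $d$-ball $B$ around $\sigma$.*

*Proof.* Let $p$ be such a distribution, and let $\pi_n$ consist of $n$ samples from $p$. If $w_{\sigma\tau}\cdot p<0$, then $\Pr[w_{\sigma\tau}\cdot\pi_n<0]\to1$. If $w_{\sigma\tau}\cdot p=0$, the contribution of one vote has mean zero and positive variance, so this probability tends to $1/2$. Both cases contradict robustness. Hence $w_{\sigma\tau}\cdot p>0$.

For a ball $B$ around $\sigma$, apply this to the normalization of $\mathbf 1_B+\varepsilon\exp(-d(\sigma,\cdot))$ and let $\varepsilon\to0$, obtaining $w_{\sigma\tau}(B)\ge0$. Since $\mathcal L$ is a ball around every ranking, $w_{\sigma\tau}(\mathcal L)=0$.

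Every profile has a winner, namely any possible output. By scaling and adding constants, so does every rational vector. The set of vectors that have a winner is closed, so it is all of $\mathbb R^{\mathcal L}$. ■ (Proof of Lemma 2)

If all pairs of this tournament are modal, then every possible output of the rule is a mode. The following test is convenient.

**Lemma 3.** *If, in a linear tournament, each $\sigma$ wins at $-\mathbf 1_u$ for all $u\ne\sigma$, then all pairs are modal.*

*Proof.* We have $w_{\sigma\tau}(u)\le0$ for $u\ne\sigma$, and $w_{\sigma\tau}(u)\ge0$ for $u\ne\tau$. So $w_{\sigma\tau}$ vanishes outside $\{\sigma,\tau\}$ and is nonnegative at $\sigma$. It is also nonzero and has sum zero. ■ (Proof of Lemma 3)

Number the rankings $1,\dots,N$ in any way, and for $i\ne k$ put
$$d^+(i,k)=i+k,\qquad d^-(i,k)=(N+1-i)+(N+1-k).$$
Both are metrics, being distances between the leaves of a weighted star.

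**Theorem 2.** *A separable rule is $\{d^+,d^-\}$-robust if and only if, on every profile, all its possible outputs are modes. No single metric singles out modal ranking, even among continuously consistent rules.*

*Proof.* A rule that only returns modes is robust. Steps 1 and 2 prove the converse, and Step 3 proves the last assertion.

**Step 1:** Take the tournament of a separable $\{d^+,d^-\}$-robust rule. Writing $[a,b]$ for an interval of integers, the balls around $i$ are $\{i\}$ and the sets $\{i\}\cup[1,l]$ and $\{i\}\cup[l,N]$. We claim that $\{i,k\}$ is modal whenever $i<k\le i+2$. Let $w=w_{ik}$.

For $l\ge k$, the set $[1,l]$ is a ball around both $i$ and $k$, so $w([1,l])=0$. Hence $w$ vanishes above $k$. Symmetrically, it vanishes below $i$. If $k=i+2$, the ball $\{i\}\cup[k,N]$ around $i$ gives $w(i)+w(k)\ge0$, and the ball $\{k\}\cup[1,i]$ around $k$ gives the opposite inequality. As $w$ has sum zero, $w(i+1)=0$. In either case $w$ is supported on $\{i,k\}$, and the ball $\{i\}$ gives $w(i)\ge0$. The claim follows.

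**Step 2:** Fix $i\ne u$ and $0<\varepsilon<1/N$. Let $x(u)=-1$, and let $x(v)=-\varepsilon|v-i|$ for $v\ne u$. By Step 1, $u$ is beaten at $x$ by an adjacent index. Each $v\notin\{i,u\}$ is beaten by the next index in the direction of $i$, where $u$ is skipped if it is in the way. Therefore $i$ wins at $x$. Letting $\varepsilon\to0$ shows that $i$ wins at $-\mathbf 1_u$, and Lemma 3 applies.

**Step 3:** Let $d$ be any metric. For each $\sigma$, fix a nearest ranking $\nu(\sigma)\ne\sigma$. Consider a rule that maximizes the score
$$3\pi(\sigma)+2\pi(\nu(\sigma)).$$
It is continuously consistent, with one-vote profiles witnessing condition (b).

Let $p$ be $d$-monotone around $\sigma$, and let $q=p(\nu(\sigma))$. Then $q=\max_{u\ne\sigma}p(u)<p(\sigma)$. The expected score per vote is $3p(\sigma)+2q$ for $\sigma$, and at most $3q+2p(\sigma)$ for any other ranking. So the rule is $d$-robust.

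There are rankings $\rho$ and $\sigma\notin\{\rho,\nu(\rho)\}$ with $\nu(\sigma)\ne\nu(\rho)$. Indeed, if an initial choice of $\rho$ admits no such $\sigma$, then $\nu$ maps every ranking other than $c=\nu(\rho)$ to $c$, and we may use $c$ in place of $\rho$. Now give three votes to $\rho$, none to $\nu(\rho)$, and two to each other ranking. The unique mode $\rho$ scores 9, while $\sigma$ scores at least 10. Hence the rule is not modal. ■ (Proof of Theorem 2)

## 5. Can the Metrics Be Neutral?

The metrics $d^+$ and $d^-$ depend on a numbering of the rankings. Neutral metrics are harder to work with, because they never distinguish $\sigma g$ from $\sigma g^{-1}$ as seen from $\sigma$. Nevertheless, three of them are enough.

Let $S_j\subseteq S_m$ be the subgroup that fixes $j+1,\dots,m$, and let $(i\;j)$ denote a transposition. For $2\le j\le m$, split the *layer* $S_j\setminus S_{j-1}$ into the classes
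$$\{(1\;j)\},\ \dots,\ \{(j-2\;\;j)\},\ R_j,\ \{(j-1\;\;j)\},$$
where $R_j$ is the rest of the layer and is omitted if empty. All classes are closed under inversion. Define three neutral metrics by the following ordered partitions.

- For $d_1$, list the layers by increasing $j$, and the classes of each layer in the displayed order.
- For $d_2$, list the layers by increasing $j$, and the classes of each layer in the reverse order.
- For $d_3$, list the layers by decreasing $j$, without splitting them.

**Theorem 3.** *A separable rule is $\{d_1,d_2,d_3\}$-robust if and only if, on every profile, all its possible outputs are modes.*

The proof is an induction along the subgroups $S_j$, so we first isolate conditions that survive restriction to a coset. Call a linear tournament *strict* if $w_{\sigma\tau}(\sigma)>0$, and hence $w_{\sigma\tau}(\tau)<0$, for all $\sigma\ne\tau$. Let $\mathcal Q_j$ consist of the empty set, the set $\{(j-1\;\;j)\}$, and the sets $\{(1\;j),\dots,(i\;j)\}$ for $1\le i\le j-2$.

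**Lemma 4.** *Consider a strict linear tournament on $S_k$, where $k\ge2$. Suppose that for all $2\le j\le k$, $\sigma\in S_k$, $\tau\in\sigma S_j\setminus\{\sigma\}$, and $Q\in\mathcal Q_j$,*
$$w_{\sigma\tau}(\sigma Q)\ \le\ 0\ \le\ w_{\sigma\tau}(\sigma S_{j-1})+w_{\sigma\tau}(\sigma Q),\tag{2}$$
$$w_{\sigma\tau}(\sigma S_{j-1}\setminus\{\sigma\})\le0.\tag{3}$$
*Then all pairs are modal.*

*Proof.* We use induction on $k$. A strict linear tournament on two elements is modal, so let $k\ge3$. Write $t_i=(i\;k)$, $t=t_{k-1}$, and $P_i=\{t_1,\dots,t_i\}$, with $P_0=\emptyset$.

Call the cosets $\sigma S_{k-1}$ *blocks*. A block consists of the elements of $S_k$ that place a given alternative in position $k$. If $X$ is a block and $u\notin X$, then $u=\rho t_i$ for some $\rho\in X$, where $i$ is the position in which $u$ places that alternative. The left inequality of (2), with $j=k$, says that each $\sigma$ wins at $-\mathbf 1_{\sigma Q}$ for all $Q\in\mathcal Q_k$.

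Steps 1 and 2 treat pairs inside a block, and Steps 3 to 6 treat pairs in different blocks.

**Step 1: Restricting to a block.** Let $X$ be a block and let $\tau\notin X$. Write $\tau=\rho t_i$ with $\rho\in X$. We claim that
$$w_{\rho\tau}(X)+w_{\rho\tau}(\tau)\ge0.$$
For $i=k-1$ this is the right inequality of (2) with $Q=\{t\}$. For $i\le k-2$, combine the right inequality for $P_i$ with the left inequality for $P_{i-1}$. Strictness now gives $w_{\rho\tau}(X)>0$.

Thus every element outside $X$ is beaten at $\mathbf 1_X$. Consequently, *at all vectors sufficiently close to $\mathbf 1_X$, the winners lie in $X$.*

Restrict the vectors $w_{\sigma\sigma'}$, for $\sigma,\sigma'\in X$, to the coordinates in $X$. The restrictions are nonzero by strictness. They have sum zero, by (2) with $Q=\emptyset$ applied to both orders of the pair. Every $y\in\mathbb R^X$ has a winner, namely a winner of the original tournament at $\mathbf 1_X+\varepsilon y$ for small $\varepsilon>0$. So the restrictions form a strict linear tournament on $X$.

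Identify $X$ with $S_{k-1}$ by a left multiplication. Conditions (2) and (3) for $j\le k-1$ involve only coordinates in $X$, so they are inherited. By induction, the restriction of each $w_{\sigma\sigma'}$ is a positive multiple of $\mathbf 1_\sigma-\mathbf 1_{\sigma'}$.

**Step 2: Pairs inside a block are modal.** It remains to show that these vectors vanish at each $u\notin X$. Write $u=\rho t_i$ with $\rho\in X$. For $\sigma\in X\setminus\{\rho\}$ we have $w_{\rho\sigma}(X)=0$, so (2) gives $w_{\rho\sigma}(\rho Q)=0$ for all $Q\in\mathcal Q_k$. Taking differences yields $w_{\rho\sigma}(u)=0$. This settles the pairs that contain $\rho$.

Now fix $\sigma\in X\setminus\{\rho\}$, and consider
$$x=\mathbf 1_X+\varepsilon\bigl(\pm\mathbf 1_u+\delta(2\cdot\mathbf 1_\sigma+\mathbf 1_\rho)\bigr).$$
Choose $\varepsilon>0$ so small that the winners lie in $X$ for both signs and all $\delta\in(0,1]$. The pairs in $X$ that contain $\rho$ ignore the coordinate $u$. Hence, by Step 1, $\sigma$ beats $\rho$, and $\rho$ beats every member of $X\setminus\{\rho,\sigma\}$. So $\sigma$ wins at $x$. Letting $\delta\to0$ gives $\pm w_{\sigma\sigma'}(u)\ge0$ for all $\sigma'\in X\setminus\{\sigma\}$, as required.

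**Step 3: The members of a block win together.** We show that

> (∗) if $x$ is constant on a block $X$ and some member of $X$ wins at $x$, then all members of $X$ win at $x$.

First let $\sigma\in X$ and $\tau\notin X$. For a small $\varepsilon>0$ and all $\delta\in(0,1]$, the winners at $\mathbf 1_X+\varepsilon(\mathbf 1_\tau+\delta\mathbf 1_\sigma)$ lie in $X$. By Step 2, the winner is $\sigma$. Letting $\delta\to0$ gives
$$w_{\sigma\tau}(X)\ge-\varepsilon\,w_{\sigma\tau}(\tau)>0.\tag{4}$$

Now let $x$ be constant on $X$, let $\rho\in X$ win at $x$, and let $\sigma\in X$. By (4), there is $\delta>0$ such that $\rho$ beats everything outside $X$ at $y=\mathbf 1_X+\delta\mathbf 1_\sigma$. The same then holds at $x+\varepsilon y$, for every $\varepsilon>0$. At this vector $\sigma$ beats the other members of $X$, so $\sigma$ wins. Letting $\varepsilon\to0$ proves (∗).

**Step 4: Some coordinates vanish.** Let $Y$ be the block that places alternative $a$ in position $k$. Then $Yt$ consists of the elements of $S_k$ that place $a$ in position $k-1$. In particular, $Yt$ is disjoint from $Y$ and meets every other block. If $v\in Yt$, then $vt\in Y$ wins at $-\mathbf 1_v$, by (2) with $Q=\{t\}$. By (∗),
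$$\text{every member of }Y\text{ wins at }-\mathbf 1_v,\quad\text{for all }v\in Yt.\tag{5}$$

We deduce that for distinct blocks $X$ and $Y$,
$$w_{\sigma\tau}(v)=0\quad\text{for all }\sigma\in X,\ \tau\in Y,\ v\in Yt\setminus X.\tag{6}$$
Write $v=\rho t_i$ with $\rho\in X$. Since $vt\in Y$, we have $i\le k-2$. The transpositions in $P_{k-2}$ fix position $k-1$, so the set $B=\rho P_{k-2}$ satisfies $v\in B\subseteq Yt$. It is also disjoint from $X$.

As $\rho$ wins at $-\mathbf 1_B$, so does $\sigma$, by (∗). Hence $w_{\sigma\tau}(B)\le0$. By (5), every coordinate of $w_{\sigma\tau}$ in $B$ is nonnegative. So all these coordinates vanish, which proves (6).

**Step 5: Each member of a block $X$ wins at $-\mathbf 1_u$ for all $u\notin X$.** Let $Y$ be the block with $u\in Yt$. If $Y=X$, this is (5). Otherwise choose $\sigma\in X\cap Yt$ and $\tau\in Y$. By strictness, there is $\delta>0$ with $w_{\sigma\tau}(\sigma)+\delta w_{\sigma\tau}(\tau)>0$. For $\varepsilon>0$, let
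$$x=-\mathbf 1_u+\varepsilon(\mathbf 1_\sigma+\delta\mathbf 1_\tau).$$
Every element other than $\sigma$ is beaten at $x$:

- The other members of $X$ are beaten by $\sigma$, by Step 2.
- The element $\tau$ is beaten by $\sigma$, since $w_{\sigma\tau}(u)=0$ by (6).
- Each $\eta\notin X\cup\{\tau\}$ is beaten by $\tau$. Indeed, $-w_{\tau\eta}(u)\ge0$ by (5), and $w_{\tau\eta}(\tau)>0$ by strictness. Also $w_{\tau\eta}(\sigma)=0$. This follows from Step 2 if $\eta\in Y$, and otherwise from (6), because $\sigma\in Yt$ lies outside the block of $\eta$.

Thus $\sigma$ wins at $x$ and, letting $\varepsilon\to0$, at $-\mathbf 1_u$. By (∗), so does every member of $X$.

**Step 6: Pairs in different blocks are modal.** Let $\sigma\in X$ and $\tau\in Y$, for distinct blocks $X,Y$. By Step 5, $w_{\sigma\tau}$ is nonpositive outside $X$ and nonnegative outside $Y$. So it vanishes outside $X\cup Y$ and is nonnegative on $X$. Condition (3), with $j=k$, forces it to vanish on $X\setminus\{\sigma\}$. By symmetry it vanishes on $Y\setminus\{\tau\}$. Since it has sum zero and is positive at $\sigma$, the pair is modal. ■ (Proof of Lemma 4)

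*Proof of Theorem 3.* Only the forward direction needs proof. We check that the tournament given by Lemma 2 satisfies the hypotheses of Lemma 4 with $k=m$.

Let $\tau\in\sigma S_j\setminus\{\sigma\}$. The set $\sigma S_j=\tau S_j$ is a $d_1$-ball around both rankings, so $w_{\sigma\tau}(\sigma S_j)=0$. For $Q\in\mathcal Q_j$, each of the sets $\sigma(S_j\setminus Q)$ and $\sigma(S_{j-1}\cup Q)$ is a ball around $\sigma$ in $d_1$ or in $d_2$. Their nonnegative weights give the two inequalities in (2).

Now let $\tau\ne\sigma$ be arbitrary. The $d_3$-balls around $\sigma$ are the sets $B_j=\{\sigma\}\cup(\mathcal L\setminus\sigma S_j)$, for $1\le j\le m$. Since $w_{\sigma\tau}(\mathcal L)=0$,
$$0\le w_{\sigma\tau}(B_j)=w_{\sigma\tau}(\sigma)-w_{\sigma\tau}(\sigma S_j).$$
This gives (3). Moreover, the normalization of $\sum_j\mathbf 1_{B_j}$ has full support and is $d_3$-monotone around $\sigma$. By Lemma 2, $w_{\sigma\tau}(B_j)>0$ for some $j$. Since $\sigma S_j$ is a $d_1$-ball around $\sigma$, we get $w_{\sigma\tau}(\sigma)>w_{\sigma\tau}(\sigma S_j)\ge0$. So the tournament is strict, and Lemma 4 shows that all pairs are modal. ■ (Proof of Theorem 3)

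For continuously consistent rules, a different construction matches the lower bound of Theorem 2. Let $E$ and $O$ be the sets of even and odd permutations, and fix a transposition $s$. Let $d_4$ and $d_5$ be induced, respectively, by
$$\bigl((E\setminus\{\mathrm{id}\})\cup\{s\},\ \ O\setminus\{s\}\bigr)\qquad\text{and}\qquad\bigl(O\setminus\{s\},\ \ E\setminus\{\mathrm{id}\},\ \ \{s\}\bigr).$$

**Theorem 4.** *A continuously consistent rule is $\{d_4,d_5\}$-robust if and only if, on every profile, all its possible outputs are modes.*

*Proof.* Again only the forward direction needs proof. Take the vectors of Lemma 1, which form a linear tournament by Lemma 2.

**Step 1:** Every member of $F(\pi)$ wins at $\pi$. Conversely, suppose that $\sigma$ wins at $\pi$. Lemma 2, applied to a rational distribution, gives a profile $\pi'$ at which $\sigma$ beats all other rankings. Then $F(k\pi+\pi')=\{\sigma\}$ for every $k\ge1$, and condition (c) gives $\sigma\in F(\pi)$. So $F(\pi)$ is exactly the set of winners at $\pi$.

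Any integer vector becomes a profile after adding a large constant. Condition (a) therefore yields the following:

> (∗∗) if integer vectors $x_1,\dots,x_l$ have a common winner, then every winner at their sum wins at each $x_i$.

**Step 2:** Let $X$ be either parity class, and let $Y$ be the other. By taking complements of balls, we see that each $\sigma\in X$ wins at
$$-\mathbf 1_{\sigma s},\qquad-\mathbf 1_{Y\setminus\{\sigma s\}},\qquad\text{and}\qquad z_\sigma=-\mathbf 1_{(X\setminus\{\sigma\})\cup\{\sigma s\}}.$$
Adding the first two vectors shows that $\sigma$ wins at $-\mathbf 1_Y$. For any $u\in Y$, the vectors $-\mathbf 1_u$ and $-\mathbf 1_{Y\setminus\{u\}}$ have the common winner $us$. By (∗∗), $\sigma$ wins at $-\mathbf 1_u$. Thus $\sigma$ wins at $-\mathbf 1_u$ whenever $\sigma$ and $u$ have opposite parity.

**Step 3:** Let $\sigma,u\in X$ be distinct. As $|Y|\ge3$, we can choose $\tau\in Y\setminus\{\sigma s,us\}$. Then
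$$z_\sigma-\sum_{v\in Y\setminus\{\sigma s,\tau\}}\mathbf 1_v\ =\ -\mathbf 1_{\mathcal L\setminus\{\sigma,\tau\}}\ =\ z_\tau-\sum_{v\in X\setminus\{\tau s,\sigma\}}\mathbf 1_v.$$
By Step 2, $\sigma$ wins at the left-hand side, and $\tau$ wins at $z_\tau$ and at each term $-\mathbf 1_v$ on the right. One of these terms is $-\mathbf 1_u$, so $\sigma$ wins there by (∗∗). Lemma 3 completes the proof. ■ (Proof of Theorem 4)

## 6. Discussion

For many familiar rules, the uniqueness of modal ranking does not depend on demanding robustness to every conceivable metric. A designer who uses a separable rule is forced to adopt modal ranking by two metrics, or by three that ignore the names of the alternatives. Theorem 1 shows that some restriction like separability is unavoidable, since for GSRs with no holes the required number of metrics exceeds $(m!-1)!$.

Two questions remain open. First, we have not determined whether two neutral metrics suffice for all separable rules. Second, our metrics were designed for the proofs, and we do not claim that they describe the errors of real crowds. It would be interesting to know which rules survive a short list of familiar metrics, such as the Kendall tau, Cayley, and Ulam distances.

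## Appendix

*Proof of Lemma 1.* Let $U_\sigma=\{\pi:F(\pi)=\{\sigma\}\}$. These sets are pairwise disjoint. They are nonempty by (b), and closed under addition by (a).

Fix $\sigma\ne\tau$. Suppose that the origin were a convex combination of finitely many vectors $\pi_i-\pi_i'$, with $\pi_i\in U_\sigma$ and $\pi_i'\in U_\tau$. These vectors are integral, so the coefficients could be chosen rational. Clearing denominators would give a profile in $U_\sigma\cap U_\tau$, which is impossible.

By the separating hyperplane theorem, there is a nonzero vector $w$ with $w\cdot\pi\ge w\cdot\pi'$ for all $\pi\in U_\sigma$ and $\pi'\in U_\tau$. If $\sigma\in F(\pi_0)$, then $\pi+k\pi_0\in U_\sigma$ for all $k\ge1$, by (a). Letting $k\to\infty$ gives $w\cdot\pi_0\ge0$. Symmetrically, $\tau\in F(\pi_0)$ implies $w\cdot\pi_0\le0$. Set $w_{\sigma\tau}=w$ and $w_{\tau\sigma}=-w$. ■ (Proof of Lemma 1)
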